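\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\cI{{\cal I}}
\def\cB{{\cal B}}
\def\diag{{\rm diag}}
\def\osc{{\rm osc}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Rank Criterion for Robust Convergence of RLC Circuits with Nonideal Memristors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence of circuits made of resistors, inductors, capacitors and memristors (RLCM circuits) has recently been proved via a mixed potential. The proofs use invariants of motion of ideal memristors. This paper determines when convergence survives small deviations from ideality that destroy these invariants, namely deviations bounded by a small multiple of the voltages and currents. Under a Brayton--Moser balance condition and a dissipativity condition, convergence survives on every bounded set of initial conditions \emph{if and only if the Hessian of the mixed potential never has a kernel of dimension two or more}. If this criterion fails and the memristors are interconnected, arbitrarily small fluctuations of the memristors alone can sustain an oscillation. The criterion holds when there is at most one active resistor and the memristors are strictly passive. If moreover their slopes lie between two positive constants, one tolerance works for all initial conditions. Two active resistors are already too many: an explicit circuit has a periodic solution under every sufficiently weak window function of a given form.
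\end{abstract}

\section{Introduction}
\label{sect:intro}

A memristor circuit used as a content addressable memory (CAM) must come to rest. Its voltages and currents have to vanish, and each memristor state has to settle at a value that stores the result. For ideal memristors \cite{Chua71}, this property can be studied by the flux-charge analysis method (FCAM) \cite{FCAM}. The state equations (SEs) have invariants of motion, and on each invariant manifold the circuit behaves like an RLC circuit with nonlinear resistors.

Di Marco, Forti, Pancioni, Innocenti and Tesi \cite{companion,source} used FCAM to carry the mixed potential of Brayton and Moser \cite{BM} over to the class RLCM. They proved that solutions approach the set of equilibrium points (EPs) when capacitors and inductors are suitably balanced. Their conditions are stable under changes of the circuit parameters, and they allow the active resistors that are needed for multiple stable EPs.

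Those changes of parameters keep the memristors ideal. In a physical device, however, the state is not exactly the integral of the voltage or current \cite{ChuaKang,Biolek}. The invariants then drift \cite{Innocenti}, and the mixed potential, which depends on them, no longer yields a Lyapunov function. It is thus natural to ask: \emph{which balanced RLCM circuits still converge when their memristors are only nearly ideal?}

The closest results that we know of do not settle this question. Convergence with specific nonideal devices has been proved for neural networks (NNs) without inductors, under sufficient conditions on the interconnections \cite{rectifying,extended}. Dominance theory provides sufficient conditions for negative resistance circuits without memristors \cite{MFS}. Hale and Raugel \cite{HR} showed that, in gradient-like systems, a kernel of dimension at most one forces convergence to a single EP, but a nonideal circuit need not be gradient-like. On the negative side, arbitrarily small asymmetries can create limit cycles in a symmetric NN \cite{nearly}.

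We work under a balance condition and a dissipativity condition, both of which follow from the hypotheses used in \cite{source} for subclasses RLCM$a$ and RLCM$c$. We consider deviations from the ideal SEs of size at most $\eps$ times the norm of the voltages and currents. The contributions are as follows.

(a) Each bounded set of initial conditions has a positive tolerance $\eps$ for convergence if and only if the Hessian of the mixed potential has corank at most one at every state (Theorem~\ref{th:main}). In that case the solutions have uniformly bounded length and converge to single EPs. The characteristics need only be $C^1$, and the EPs on a manifold need not be isolated.

(b) If the criterion fails and the memristors are interconnected, then oscillations can be produced with no loss of reciprocity, by arbitrarily small fluctuations of the memductances and memristances (Theorem~\ref{th:osc}).

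(c) If the memristor slopes are bounded and one linear measurement detects the kernel of the Hessian uniformly, then the tolerance is independent of the initial conditions. It is at least inverse polynomial in a few circuit constants (Theorem~\ref{th:global}). For slopes between two positive constants, this covers circuits with one active resistor and chains with any number of them (Corollary~\ref{cor:one}).

(d) The bound of one active resistor is sharp, even for time-invariant memristors with a window function (Theorem~\ref{th:window}).

Section~\ref{sect:class} describes the circuits. The criterion is proved in Sect.~\ref{sect:main}, and Sects.~\ref{sect:osc} and \ref{sect:sub} deal with (b) and (c). A discussion follows in Sect.~\ref{sect:disc}. Section~\ref{sect:ex} contains the examples, including (d), and Sect.~\ref{sect:concl} concludes the paper.

\section{Class RLCM with Nonideal Memristors}
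\label{sect:class}

\subsection{SEs and Mixed Potential}

Let $\mathfrak N$ be an RLCM circuit satisfying Assumptions 1--4 of \cite{source}, with $n_C$ capacitors and $n_L$ inductors. Let $N=n_C+n_L$, and let $w=(v_C,i_L)\in\R^N$ collect the capacitor voltages and inductor currents. With $C$ and $L$ the diagonal matrices of capacitances and inductances, we put
$$
M=\diag(C,L),\qquad \Sigma=\diag(I_{n_C},-I_{n_L}),\qquad J=\Sigma M .
$$
The resistors are described by the hybrid matrix
$$
H=\begin{pmatrix}H_{\alpha\alpha}&H_{\alpha\beta}\\ -H_{\alpha\beta}^\top&H_{\beta\beta}\end{pmatrix}.
$$
Matrix $\Sigma H$ is symmetric, and $w^\top Hw$ is the total power absorbed by the resistors.

Let $\cI\subseteq\{1,\dots,N\}$ index the capacitors with a memristor in parallel and the inductors with a memristor in series. For $j\in\cI$, denote by $z_j$ the memristor state (a flux or a charge) and by $f_j\in C^1(\R)$ its nondecreasing characteristic, with $f_j(0)=0$. For $j\notin\cI$, let $z_j$ be a primitive of $w_j$ and let $f_j=0$. Write $f(z)=(f_j(z_j))_j$ and $D(z)=\diag(f_j'(z_j))$, and define $U$ and $S$ by
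$$
U(0)=0,\qquad \nabla U(z)=\Sigma(Hz+f(z)),\qquad S(z)=\nabla^2U(z)=\Sigma(H+D(z)).
$$
The ideal SEs of \cite{source} then read
\begin{equation}\label{ideal}
\dot z=w,\qquad J\dot w=-S(z)w ,
\end{equation}
and their EPs are all the points $(\bar z,0)$. The vector
\begin{equation}\label{p}
p=Jw+\nabla U(z)
\end{equation}
is an invariant of (\ref{ideal}). Up to a translation and an additive constant, the mixed potential is $U(z)-p^\top z$. Hence $S(z)$ is its Hessian on every invariant manifold.

We use Euclidean and spectral norms, and a \emph{box} is a product of closed intervals. The mean value theorem, applied to each $f_j$, shows that for $z,z'$ in a box $\Omega$
\begin{equation}\label{mvt}
\nabla U(z')-\nabla U(z)=S(\tilde z)(z'-z)\quad\mbox{for some }\tilde z\in\Omega .
\end{equation}

\subsection{Main Assumptions}

\begin{assumption}[Balance]\label{as:bal}
There are $\theta\in\R$, a symmetric matrix $\Pi$ and $c>0$ such that
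\begin{equation}\label{bal}
w^\top\big(\theta J+J\Pi S(z)\big)w\ge c|w|^2\quad\mbox{for all }z,w\in\R^N .
\end{equation}
\end{assumption}

\begin{assumption}[Dissipativity]\label{as:dis}
There are $\gamma>0$ and $\Gamma\ge0$ such that $z^\top(Hz+f(z))\ge\gamma|z|^2-\Gamma$ for all $z\in\R^N$.
\end{assumption}

\begin{remark}\label{rem:as}
Assumption~\ref{as:bal} says that one of the modified potentials of \cite{BM} is a Lyapunov function. It holds in each of the following cases.

1) There are no inductors. Take $\theta=1$ and $\Pi=0$.

2) All memristors are flux-controlled, $H_{\beta\beta}$ is positive definite and $\nu=\|L^{1/2}H_{\beta\beta}^{-1}H_{\alpha\beta}^\top C^{-1/2}\|<1$, as in \cite[Ths.~3, 5]{source}. For $\theta=1$ and $\Pi=\diag(0,2H_{\beta\beta}^{-1})$, the form in (\ref{bal}) is at least $(1-\nu)w^\top Mw$.

3) The inductive and capacitive diagonal blocks of $H+D(z)$ are bounded below by $\mu_1L$ and $\mu_2C$, with $\mu_1+\mu_2>0$, as in \cite[Th.~6]{source}. For $\theta=(\mu_1-\mu_2)/2$ and $\Pi=M^{-1}$, the form is at least $\frac12(\mu_1+\mu_2)w^\top Mw$.

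Since $H_{\alpha\beta}$ cancels in $z^\top Hz$, Assumption~\ref{as:dis} follows from conditions 1), 2) of \cite[Th.~3]{source} for subclass RLCM$a$, and from the hypotheses of \cite[Prop.~1]{source} for subclass RLCM$c$.
\end{remark}

By scaling, Assumption~\ref{as:dis} gives
\begin{equation}\label{hidden}
w^\top Hw\ge\gamma|w|^2\quad\mbox{whenever }w_j=0\mbox{ for all }j\in\cI .
\end{equation}
So the principal block of $\Sigma H$ outside $\cI$ is nonsingular. Let $K$ be its Schur complement, a symmetric matrix indexed by $\cI$. Restriction to $\cI$ maps $\ker S(z)$ bijectively onto the kernel of $K+(\Sigma D(z))_{\cI\cI}$. The graph of $K$ has an edge for each nonzero off-diagonal entry. We say that the memristors are \emph{interconnected} if this graph is connected, and that they form a \emph{chain} if it is a path.

\subsection{Deviations from Ideality}

\begin{definition}
An \emph{$\eps$-solution} is a locally absolutely continuous pair $(z(t),w(t))$ such that, almost everywhere,
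\begin{equation}\label{eps}
|\dot z-w|\le\eps|w|,\qquad |J\dot w+S(z)w|\le\eps|w| .
\end{equation}
Its \emph{length} on $[s,t]$ is $\ell(s,t)=\int_s^t|w|$. Circuit $\mathfrak N$ is \emph{robustly convergent} if for every $r>0$ there is $\eps>0$ such that each $\eps$-solution on $[0,\infty)$ with $|z(0)|,|w(0)|\le r$ converges to a single EP.
\end{definition}

The first inequality allows state laws $\dot z_j=(1+\delta_j)w_j$, where $|\delta_j|\le\eps$ and $\delta_j$ may depend on the state, on the sign and size of $w_j$, or on further internal variables. Weak window functions and small asymmetries between set and reset are of this kind. The second inequality allows small fluctuations of the memristors and of the linear elements, as well as weak stray couplings. Nothing moves when $w=0$, so the devices remain nonvolatile.

On a compact time interval, $|\dot w|$ is at most a multiple of $|w|$. Hence an $\eps$-solution is either constant or has $w(t)\ne0$ for all $t$. The proofs need only consider the second case.

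\section{Rank Criterion for Class RLCM}
\label{sect:main}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:bal} and \ref{as:dis}, the following are equivalent:

1) ${\rm rank}\,S(z)\ge N-1$ for all $z\in\R^N$;

2) for every $r>0$ there are $\eps,\Lambda>0$ such that each $\eps$-solution on any interval $[0,T]$, with $|z(0)|,|w(0)|\le r$, satisfies $\ell(0,T)\le\Lambda$;

3) $\mathfrak N$ is robustly convergent.
\end{theorem}

The difficulty is a circular one: the drift of $p$ is small only if the length is bounded, while the Lyapunov function is useful only if the drift is small. We shall see that arbitrarily long solutions would produce a closed curve of EPs on one manifold, and that the rank condition excludes such a curve. We begin with an energy estimate.

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{as:bal} hold and let $\Omega$ be a box, possibly $\R^N$. Let $a\ge1$ be an upper bound for $\sup_\Omega\|S\|$, $\|M\|$, $\|M^{-1}\|$, $|\theta|$, $\|\Pi\|$ and $1/c$. There is a constant $k\geq1$, polynomial in $a$, such that each $\eps$-solution with $\eps\le1/k$ and $z\in\Omega$ satisfies, for $s<t$,
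\begin{align}
&|p(t)-p(s)|\le k\eps\,\ell(s,t),\label{drift}\\
&\int_s^t|w|^2\le k\big(|w(s)|^2+|w(t)|^2+|z(t)-z(s)|^2+\eps\,\ell(s,t)^2\big).\label{energy}
\end{align}
\end{lemma}

\emph{Proof.} The value of $k$ may increase from line to line. The identity $\dot p=(J\dot w+Sw)+S(\dot z-w)$ gives (\ref{drift}). Fix $s$ and let
$$
E(t)=\theta\big(U(z(t))-p(s)^\top z(t)\big)+\tfrac12w(t)^\top J\Pi Jw(t).
$$
By (\ref{p}), (\ref{bal}), (\ref{eps}) and (\ref{drift}),
\begin{align*}
\dot E&=\theta\big(p(t)-p(s)-Jw\big)^\top\dot z+w^\top J\Pi J\dot w\\
&\le-(c-k\eps)|w|^2+k\eps\,\ell(s,t)|w| .
\end{align*}
For small $\eps$ this yields $\frac c2\int_s^t|w|^2\le E(s)-E(t)+k\eps\,\ell(s,t)^2$. The function $U(z)-p(s)^\top z$ has gradient $-Jw(s)$ at $z(s)$, and its Hessian has norm at most $a$ on $\Omega$. Therefore $|E(s)-E(t)|\le k(|w(s)|^2+|w(t)|^2+|z(t)-z(s)|^2)$. \qed

\medskip
The next lemma says that a slow solution cannot zigzag in a small region.

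\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:bal} hold and let ${\rm rank}\,S(z_0)\ge N-1$. There are a neighborhood of $z_0$ and $\eps,k>0$ such that each $\eps$-solution whose $z$ stays in this neighborhood on $[s,t]$ satisfies
\begin{equation}\label{local}
\ell(s,t)\le k\big(|w(s)|+|w(t)|+|z(t)-z(s)|\big).
\end{equation}
\end{lemma}

\emph{Proof.} Let $S=S(z_0)$ and $A=-J^{-1}S$. Suppose $A\xi={\rm i}\omega\xi$, with $\omega$ real and $\xi\ne0$. Then $\xi^*J\Pi S\xi=-{\rm i}\omega\,\xi^*J\Pi J\xi$ is purely imaginary, so (\ref{bal}) gives $\theta\,\xi^*J\xi>0$. Since $\xi^*S\xi=-{\rm i}\omega\,\xi^*J\xi$ is real, $\omega=0$. Moreover, $A\xi'=\xi$ is impossible, as it would give $\xi^*J\xi=-\xi^*S\xi'=0$. Thus the center subspace of $A$ is $\ker S$, which has dimension at most one.

Let $m_s,m_c,m_u$ be the norms of the stable, center and unstable components of $w$, for inner products adapted to $A$, and let $m$ be their maximum. There is $\lambda>0$ such that, if the neighborhood and $\eps$ are small, then almost everywhere
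$$
\dot m_s\le-8\lambda m_s+\lambda m,\qquad |\dot m_c|\le\lambda m,\qquad \dot m_u\ge8\lambda m_u-\lambda m .
$$
Where $m_s\ge m/2$, the function $m_s-\max(m_c,m_u)$ has derivative at most $-2\lambda m$. It is therefore strictly decreasing near every time at which it is nonnegative. Hence $I_1=\{m=m_s\}$ is an initial segment of $[s,t]$, possibly empty, and $\dot m\le-7\lambda m$ on it. Symmetrically, $I_3=\{m=m_u\}$ is a final segment on which $\dot m\ge7\lambda m$. This gives
$$
\int_{I_1\cup I_3}|w|\le k(|w(s)|+|w(t)|).
$$
On the remaining interval $I_2$ we have $m=m_c>0$. The center component is then a multiple of a fixed vector, with a coefficient of constant sign. Consequently
$$
\int_{I_2}|w|\le k\Big|\int_{I_2}w\Big|\le k\Big(|z(t)-z(s)|+\eps\,\ell(s,t)+\int_{I_1\cup I_3}|w|\Big),
$$
and (\ref{local}) follows for small $\eps$. \qed

\medskip
The third lemma uses the fact that each memristor acts on its own diagonal entry of $S$. Its proof is related to the sign-change test of Longuet-Higgins for double eigenvalues \cite{LH}.

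\begin{lemma}\label{lem:loop}
If ${\rm rank}\,S\ge N-1$ on a compact box $\Omega$, then $\nabla U$ is not constant on any simple closed curve in $\Omega$.
\end{lemma}

\emph{Proof.} The matrices $S(z)$, $z\in\Omega$, are exactly the matrices $S_d=\Sigma H+\diag(d)$ with $d$ in a compact box $\cB$. Let $\lambda_1(d)\le\dots\le\lambda_N(d)$ be the eigenvalues of $S_d$, and let $Z_i=\{d\in\cB:\lambda_i(d)=0\}$. These compact sets are pairwise disjoint by hypothesis. Call $Z$ their union.

Suppose $Z_i\ne\emptyset$. The function $\lambda_i$ is nondecreasing in each coordinate. Hence $\cB^+=\{\lambda_i\ge0\}$ and $\cB^-=\{\lambda_i\le0\}$ are star-shaped about the largest and the smallest vertex of $\cB$, respectively. They are compact and semialgebraic, so they are subcomplexes of a triangulation of $\cB$ \cite[Th.~9.2.1]{BCR}. With coefficients in $\mathbb Z_2$, the Mayer--Vietoris sequence
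$$
0=H^1(\cB^+)\oplus H^1(\cB^-)\to H^1(Z_i)\to H^2(\cB)=0
$$
gives $H^1(Z_i)=0$. Every real line bundle over $Z_i$ is therefore trivial. So there is a continuous choice of a unit vector $e(d)\in\ker S_d$, $d\in Z$.

The compact sets $e(Z)$ and $-e(Z)$ are disjoint. Indeed, if $e(d')=-e(d)$, then $e(d)$ spans the kernel at every point of the segment from $d$ to $d'$. By continuity $e$ is constant on that segment, a contradiction.

Now let $\nabla U$ be constant on a simple closed curve $\zeta$ of period $2\pi$. By (\ref{mvt}), the unit vector along $\zeta(\sigma+\pi)-\zeta(\sigma)$ belongs to $e(Z)\cup(-e(Z))$. It is continuous in $\sigma$ and changes sign when $\sigma$ increases by $\pi$. This contradicts the disjointness. \qed

\begin{prop}\label{prop:compact}
Let Assumption~\ref{as:bal} hold, let ${\rm rank}\,S\ge N-1$ on a compact box $\Omega$, and let $r>0$. There are $\eps,\Lambda>0$ such that each $\eps$-solution with $z\in\Omega$ and $|w|\le r$ on $[0,T]$ satisfies $\ell(0,T)\le\Lambda$.
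\end{prop}

\emph{Proof.} Otherwise there are such $\eps_n$-solutions with $\eps_n\to0$ and lengths tending to infinity. Reparametrize them by $\sigma=\ell(0,t)$. They become uniformly Lipschitz, so a subsequence converges locally uniformly to a Lipschitz pair $(z(\sigma),w(\sigma))$, $\sigma\ge0$.

By (\ref{drift}), $Jw+\nabla U(z)$ equals a constant $p$ along the limit. Since $|w|^2dt=|w|d\sigma$, passing to the limit in (\ref{energy}) on bounded $\sigma$-intervals gives $\int_0^\infty|w|d\sigma<\infty$. As $w$ is Lipschitz, $w(\sigma)\to0$. Cover $\Omega$ by finitely many neighborhoods from Lemma~\ref{lem:local}. We obtain $h,k>0$ such that
$$
\sigma'-\sigma\le k\big(|w(\sigma)|+|w(\sigma')|+|z(\sigma')-z(\sigma)|\big)\quad\mbox{if }0\le\sigma'-\sigma\le h .
$$
A subsequence of the translates $z(\cdot+n)$ thus converges to a Lipschitz curve $\zeta:[0,\infty)\to\Omega$ with
\begin{equation}\label{slide}
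\nabla U(\zeta)\equiv p,\qquad |\zeta(\sigma')-\zeta(\sigma)|\ge|\sigma'-\sigma|/k\quad\mbox{if }|\sigma'-\sigma|\le h .
\end{equation}

We show that $\zeta$ is not injective. Choose $\sigma_n\to\infty$ such that $\zeta(\sigma_n)$ converges to some $z_0$. By (\ref{mvt}), points $z,z'$ of the set $\{\nabla U=p\}\cap\Omega$ satisfy $|S(z_0)(z-z')|=o(|z-z'|)$ as they approach $z_0$. Since $\dim\ker S(z_0)\le1$, there is a unit vector $\xi$ such that
\begin{equation}\label{inj}
|\xi^\top(z-z')|\ge|z-z'|/2
\end{equation}
for all such points near $z_0$. Fix a small $h'>0$. For large $n$, by (\ref{slide}) and (\ref{inj}), the function $\xi^\top\zeta$ is injective, hence monotone, on $[\sigma_n-h',\sigma_n+h']$. Its range there contains the interval of radius $h'/(2k)$ about $\xi^\top\zeta(\sigma_n)$, and so it contains $\xi^\top z_0$. By (\ref{inj}), $\zeta$ passes through $z_0$ at arbitrarily large values of $\sigma$.

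Take a compact interval on which $\zeta$ is not injective. Among the pairs $\sigma<\sigma'$ in it with $\zeta(\sigma)=\zeta(\sigma')$, all of which have $\sigma'-\sigma>h$, choose one with least $\sigma'-\sigma$. It gives a simple closed curve, contrary to Lemma~\ref{lem:loop}. \qed

\medskip
\emph{Proof of Theorem~\ref{th:main}.} 1) $\Rightarrow$ 2). Let $p_0$ bound $|p(0)|$ over the initial conditions considered, and let $V=\frac12z^\top Mz$. Since $Mw=\Sigma p-Hz-f(z)$, Assumption~\ref{as:dis} gives
\begin{equation}\label{V}
\dot V\le-\gamma|z|^2+\Gamma+\big(|p|+\eps\|M\||w|\big)|z| .
\end{equation}
Hence there is $r_1\ge r$, independent of $\eps$, such that $|z|,|w|\le r_1$ as long as $|p|\le p_0+1$ and $\eps\|M\||w|\le1$. Apply Proposition~\ref{prop:compact} to the box $[-2r_1,2r_1]^N$ and the bound $2r_1$. Then reduce $\eps$ so that $k\eps\Lambda\le1$ in (\ref{drift}) and $2\eps\|M\|r_1\le1$. As long as $|z|,|w|\le2r_1$, both of the previous conditions hold, so in fact $|z|,|w|\le r_1$. By continuity this is true on all of $[0,T]$, and $\ell(0,T)\le\Lambda$.

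2) $\Rightarrow$ 3). By (\ref{eps}), $z$ has bounded variation. Then $S(z)$ is bounded along the solution, and $w$ has bounded variation too. Both converge, and the limit of $w$ is zero because $w$ is integrable.

3) $\Rightarrow$ 1). Suppose $\xi_1,\xi_2\in\ker S(z^*)$ are orthonormal. For $\sigma>0$ let $z=z^*+\sigma(\xi_1\cos\sigma t+\xi_2\sin\sigma t)$ and $w=\dot z$. Then
$$
|J\dot w+S(z)w|\le\big(\sigma\|J\|+\|S(z)-S(z^*)\|\big)|w| .
$$
Given any $\eps>0$, this is a nonconstant periodic $\eps$-solution when $\sigma$ is small. \qed

\begin{remark}
The proof confines the solutions to a bounded set determined by $r$. A device model therefore needs to satisfy (\ref{eps}) only on that set.
\end{remark}

\section{Oscillations Due to the Memristors Alone}
\label{sect:osc}

The last step above uses a deviation that acts like a weak gyrator. One might suspect that the rank condition is needed only because (\ref{eps}) admits nonreciprocal couplings. For interconnected memristors this is not so.

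\begin{theorem}\label{th:osc}
Let Assumptions~\ref{as:bal} and \ref{as:dis} hold, let the memristors be interconnected, and let ${\rm rank}\,S(z^*)\le N-2$ for some $z^*$. For every $\eps>0$ there is a continuous periodic diagonal matrix $\Delta(t)$, with $\|\Delta(t)\|\le\eps$ and $\Delta_{jj}=0$ for $j\notin\cI$, such that
$$
\dot z=w,\qquad M\dot w=-\big(H+D(z)+\Delta(t)\big)w
$$
has a nonconstant periodic solution.
\end{theorem}

\emph{Proof.} For a real vector bundle $X$ over the circle, put $o(X)=1$ if $X$ is orientable and $o(X)=-1$ otherwise. This sign is multiplicative under direct sums. A continuous nondegenerate quadratic form on a bundle has a maximal negative subbundle. Its isomorphism class does not depend on the choice made, and is preserved by homotopies through nondegenerate forms. We call it the negative bundle of the form.

\emph{Step 1: a loop of Hessians.} The matrix $K^*=K+(\Sigma D(z^*))_{\cI\cI}$ has corank at least two. Changing a diagonal entry at which some kernel vector is nonzero lowers the corank by one. After an arbitrarily small diagonal change we may thus suppose that the corank is two. As $K^*$ is symmetric, it has a nonsingular principal block $K^*_{II}$, where $I$ omits exactly two indices $j',j''$ of $\cI$. The $2\times2$ Schur complement of this block is zero.

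Add $\diag(\delta)$, with small $\delta\in\R^I$, to $K^*_{II}$. The off-diagonal entry of the Schur complement becomes
$$
g(\delta)=\frac{g_0(\delta)}{\det(K^*_{II}+\diag\,\delta)},\qquad
g_0(\delta)=\det\begin{pmatrix}K^*_{j'j''}&K^*_{j'I}\\K^*_{Ij''}&K^*_{II}+\diag\,\delta\end{pmatrix}.
$$
Take a shortest path $j'=j_0,j_1,\dots,j_l=j''$ in the graph of $K$. In $g_0$, consider the product of all $\delta_j$ with $j$ off the path. Its coefficient is, up to sign, the minor of $K^*$ with rows $j_0,\dots,j_{l-1}$ and columns $j_1,\dots,j_l$. This minor is triangular with nonzero diagonal, so $g_0\not\equiv0$. The polynomial $g_0$ is affine in each variable, hence harmonic, and $g_0(0)=0$. Therefore there are arbitrarily small $\delta^\pm$ with $g(\delta^+)>0>g(\delta^-)$.

Let $\delta(\tau)=\frac12(1+\sin\tau)\delta^++\frac12(1-\sin\tau)\delta^-$. Adjust the diagonal entries $j'$ and $j''$ so that the Schur complement equals
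$$
\begin{pmatrix}\sigma\cos\tau&g(\delta(\tau))\\ g(\delta(\tau))&-\sigma\cos\tau\end{pmatrix},
$$
with small $\sigma>0$. The vector $(\sigma\cos\tau,g(\delta(\tau)))$ winds once around the origin, so the negative eigenline makes half a turn. The eliminated blocks stay close to constant nonsingular matrices, and their negative bundles are trivial.

We have obtained an analytic loop $S_\tau$ of nonsingular symmetric $N\times N$ matrices whose negative bundle is nonorientable. The difference $S_\tau-S(z^*)$ is diagonal and supported on $\cI$. We take it of norm at most $\eps/2$, and so small that (\ref{bal}) holds for $S_\tau$ with $c/2$ in place of $c$.

\emph{Step 2: the unstable bundle.} By the first paragraph of the proof of Lemma~\ref{lem:local}, $A_\tau=-J^{-1}S_\tau$ has no eigenvalue on the imaginary axis. Let $X^s$ and $X^u$ be its stable and unstable bundles. They are $J$-orthogonal, because $JA_\tau$ is symmetric. Split them into $J$-positive and $J$-negative parts $X^s_\pm$ and $X^u_\pm$.

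Let $\Theta_\tau$ equal $-1$ on $X^s$ and $1$ on $X^u$. The matrices $-J((1-\lambda)A_\tau+\lambda\Theta_\tau)$, $0\le\lambda\le1$, are symmetric and nonsingular, and they join $S_\tau$ to $-J\Theta_\tau$. Hence $o(X^s_-)o(X^u_+)=-1$. Since $J$ is constant, $o(X^s_-)o(X^u_-)=1$. Multiplying, we get $o(X^u)=-1$.

\emph{Step 3: an antiperiodic solution.} For $\omega>0$, let $\Psi_\omega$ be the monodromy matrix of $\dot w=A_{\omega t}w$. The symmetric matrix $Y_\tau=\theta S_\tau+S_\tau\Pi S_\tau$ satisfies
$$
w^\top Y_\tau A_\tau w=-(A_\tau w)^\top(\theta J+J\Pi S_\tau)A_\tau w\le-\tfrac c2|A_\tau w|^2 .
$$
So $Y_\tau$ is positive definite on $X^s$ and negative definite on $X^u$. For small $\omega$, the form $w^\top Y_{\omega t}w$ also decreases strictly along nonzero solutions of $\dot w=A_{\omega t}w$. Then $\Psi_\omega$ has no eigenvalue of modulus one, and the form is positive on the stable and negative on the unstable Floquet bundle. The latter is therefore isomorphic to $X^u$, and $\Psi_\omega$ reverses the orientation of its unstable subspace. Thus $\Psi_\omega$ has an odd number of eigenvalues in $(-\infty,-1)$, which means that $\det(I+\Psi_\omega)<0$.

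As $\omega\to\infty$, $\Psi_\omega$ tends to the identity. Hence $\det(I+\Psi_\omega)=0$ for some $\omega$, and there is a nonzero solution with $w(t+2\pi/\omega)=-w(t)$. Then $z=z^*+\int_0^tw$ is periodic. Scale $w$ so that $\|S(z(t))-S(z^*)\|\le\eps/2$, and take $\Delta(t)=\Sigma(S_{\omega t}-S(z(t)))$. \qed

\begin{remark}
No external clock is needed. The function $w$ is analytic, so either $w_j\equiv0$ or $\int_0^tw_j^2$ is strictly increasing. Along this solution, the fluctuation of memristor $j$ can therefore be written as a function of its own accumulated stress $\int_0^tw_j^2$.
\end{remark}

\section{Global Convergence Results for Subclasses of RLCM}
\label{sect:sub}

The tolerance in Theorem~\ref{th:main} comes from compactness. It may depend on the initial conditions and on the shape of the characteristics. Both dependences can be removed when a single measurement detects the kernel of $S$.

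\begin{theorem}\label{th:global}
Let Assumptions~\ref{as:bal} and \ref{as:dis} hold and let $S$ be bounded on $\R^N$. Suppose there are a unit vector $b$ and $\kappa>0$ such that
\begin{equation}\label{probe}
|S(z)w|+|b^\top w|\ge\kappa|w|\quad\mbox{for all }z,w\in\R^N .
\end{equation}
Let $a$ be as in Lemma~\ref{lem:energy} with $\Omega=\R^N$, and also at least $1/\gamma$ and $1/\kappa$. There is $\Lambda$, bounded by a universal polynomial in $a$, such that every $\eps$-solution on $[0,T]$ with $\eps\le1/\Lambda$ satisfies
$$
\ell(0,T)\le\Lambda\big(|z(0)|+|w(0)|+\sqrt\Gamma\big).
$$
In particular, every such $\eps$-solution on $[0,\infty)$ converges to a single EP.
\end{theorem}

The proof rests on the next lemma, which turns a bound on $\int|w|^2$ into a bound on $\int|w|$. It is proved in Appendix~A. We write $\osc u=\max u-\min u$.

\begin{lemma}\label{lem:real}
Let $\rho>0$ and $u$ be continuous real functions on $[0,T]$, let $\ell(s,t)=\int_s^t\rho$, and let $k\ge1$. Suppose that for all $s<t$ we have $|u(t)-u(s)|\le\ell(s,t)$ and
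\begin{equation}\label{real}
\int_s^t\rho^2\le k\big(\rho(s)^2+\rho(t)^2+|u(t)-u(s)|^2+\eps\,\ell(s,t)^2\big).
\end{equation}
There is $k'$, polynomial in $k$, such that $\eps\le1/k'$ implies $\ell(0,T)\le k'(\max\rho+\osc u)$.
\end{lemma}

\emph{Proof of Theorem~\ref{th:global}.} Below, $k$ denotes constants that are polynomial in $a$, and $\eps$ is at most the inverse of such a constant. By (\ref{p}), (\ref{mvt}), (\ref{drift}) and (\ref{probe}),
$$
|z(t)-z(s)|\le k\big(|w(s)|+|w(t)|+|b^\top(z(t)-z(s))|+\eps\,\ell(s,t)\big).
$$
Inserting this in (\ref{energy}) gives (\ref{real}) for $\rho=|w|$ and $u=b^\top z/2$. Hence $\ell(0,T)\le k(\max|w|+\max|z|)$, with maxima taken over $[0,T]$.

Let $\bar p=\max|p|$. Since $\nabla U(0)=0$, we have $|w|\le k(|z|+\bar p)$. Then (\ref{V}) gives $\dot V\le-\frac\gamma2|z|^2+\Gamma+2\bar p|z|$, and so $\max|z|\le k(|z(0)|+\sqrt\Gamma+\bar p)$. Using (\ref{drift}) once more,
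$$
\ell(0,T)\le k\big(|z(0)|+\sqrt\Gamma+|p(0)|+\eps\,\ell(0,T)\big).
$$
The last term can be absorbed in the left-hand side, and $|p(0)|\le a(|z(0)|+|w(0)|)$. Convergence follows as in Theorem~\ref{th:main}. \qed

\begin{corollary}\label{cor:one}
Let Assumptions~\ref{as:bal} and \ref{as:dis} hold. Then $\mathfrak N$ is robustly convergent in each of these cases:

1) at most one resistor is active, and $f_j'>0$ for all $j\in\cI$;

2) the memristors form a chain.

\noindent If in addition the slopes $f_j'$, $j\in\cI$, lie between two positive constants, then Theorem~\ref{th:global} applies.
\end{corollary}

\emph{Proof.} Let $D$ be diagonal, zero outside $\cI$ and, in case 1), positive on $\cI$. We find a unit vector $b$, independent of $D$, such that $(H+D)w=0$ and $b^\top w=0$ imply $w=0$. This gives the rank condition. It also gives (\ref{probe}), by compactness, under the additional hypothesis.

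In case 1), choose $b$ so that the current of the active resistor, if there is one, is a multiple of $b^\top w$. If $b^\top w=0$, then $w^\top Hw\ge0$. So $w^\top(H+D)w=0$ forces $w^\top Hw=0$ and $w_j=0$ for all $j\in\cI$. By (\ref{hidden}), $w=0$.

In case 2), let $b$ be the coordinate vector of an end of the chain. A kernel vector of an irreducible tridiagonal matrix vanishes if its first entry does. \qed

\section{Discussion}
\label{sect:disc}

\begin{remark}[Comparison with existing results]
The convergence theorems of \cite{source} concern $\eps=0$, and they give a single limit when the EPs on the manifold are isolated. Under Assumptions~\ref{as:bal} and \ref{as:dis}, Theorem~\ref{th:main} identifies exactly the circuits for which convergence extends to $\eps>0$. The condition on the kernel is the one that appears in \cite{HR} as a sufficient condition for a fixed gradient-like system. Here it is necessary as well, and it controls perturbed systems for which no Lyapunov function is given.
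\end{remark}

\begin{remark}[The criterion is static]
Condition 1) of Theorem~\ref{th:main} involves only $H$ and the ranges of the memristor slopes. If it fails, no improvement of the balance between capacitors and inductors can restore robust convergence.
\end{remark}

\begin{remark}[Weakly coupled bistable cells]
Consider a CAM with flux-controlled memristors that satisfies Assumptions~\ref{as:bal} and \ref{as:dis}. Let $K=K_0+\chi K_1$, with $K_0$ diagonal and $K_1$ symmetric. Suppose that each function $(K_0)_{jj}+f_j'$ takes both signs, as it does for a bistable cell. Fiedler \cite{Fiedler} proved that $K_1+D_1$ has corank at most one for every real diagonal $D_1$ if and only if the graph of $K_1$ is a path. For fixed $D_1$ and small $\chi$, there is a state with $K_0+D(z)_{\cI\cI}=\chi D_1$. Hence, for small $\chi\ne0$, such a CAM is robustly convergent if and only if its cells form a chain.
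\end{remark}

\begin{remark}[Limits of the results]
Volatile devices and devices with a dead zone do not satisfy (\ref{eps}) with small $\eps$. The constants in Theorem~\ref{th:global} are conservative. The oscillations in Theorem~\ref{th:osc} have small amplitude, and we do not claim that they, or those in Theorem~\ref{th:window} below, are attracting.
\end{remark}

\section{Examples}
\label{sect:ex}

\subsection{Example 1}

Each of the two circuits simulated in \cite{source} has four stable and five unstable EPs on the zero manifold. The criterion tells them apart.

The first circuit, with $k_L=0.01$, satisfies the hypotheses of \cite[Th.~3]{source} and has bounded slopes. For it
$$
K=\begin{pmatrix}2.2&-0.2&-0.2\\-0.2&-7.8&0.2\\-0.2&0.2&-4.8\end{pmatrix}.
$$
The minor of $K+\diag(d)$ with rows $1,2$ and columns $1,3$ is $0.4+0.2d_1$, which is positive for $d_1\ge0$. So a kernel vector vanishes if its second entry does, and Theorem~\ref{th:global} applies with $b^\top w=v_{C2}$. This circuit is robustly convergent although it has two active resistors.

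In the second circuit, take $k_L\le1$ and a smoothing of the characteristics whose slopes fill $[1,3.5]$. Our assumptions hold by Remark~\ref{rem:as}, with $\mu_2=-1$ and $\mu_1>1$. At a state with $f_1'=5/3$, $f_2'=5/4$, $f_3'=3/2$ and $f_5'=1.91$, the kernel of $S$ contains
$$
(1,-1,0,0,0)^\top\quad\mbox{and}\quad(-0.04,0,-2,0,1)^\top .
$$
This circuit is not robustly convergent. Its memristors are interconnected, so Theorem~\ref{th:osc} applies.

\subsection{Example 2}

Consider three nodes, each joined to ground (node 0) by a unit capacitor in parallel with a flux-controlled memristor. There are no inductors. The resistors have conductances
$$
G_{10}=G_{20}=1,\qquad G_{13}=G_{23}=4,\qquad G_{12}=-4,\qquad G_{30}=-7,
$$
so exactly two are active. Reversing the reference direction at node 3, we get $M=I$ and $H=4\,{\bf 1}{\bf 1}^\top-3I$, where ${\bf 1}=(1,1,1)^\top$.

The memristors have the same odd characteristic $\hat Q$, defined for $|\xi|\le1.05$ by
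$$
x(\xi)=\tfrac54\xi-\tfrac13\xi^3,\qquad \hat Q(x(\xi))=\tfrac34\xi+3\xi^3 .
$$
Its slope $(9\xi^2+3/4)/(5/4-\xi^2)$ is positive and strictly increasing in $|\xi|$. Extend $\hat Q$ to a smooth odd function with positive slope, equal to a constant greater than 3 at large arguments. Assumptions~\ref{as:bal} and \ref{as:dis} hold, so with ideal memristors all voltages tend to zero \cite[Th.~2]{source}.

We now give each memristor a weak direction-dependent window, of the kind introduced in \cite{Biolek}:
\begin{equation}\label{window}
\dot z_j=w_j-\eps z_j|w_j|,\quad j=1,2,3,\qquad \dot w=-S(z)w .
\end{equation}

\begin{theorem}\label{th:window}
For every sufficiently small $\eps>0$, system (\ref{window}) has a nonconstant periodic solution, which is an $\eps$-solution. The maximum and minimum of each $z_j$ along it tend to $\pm11/12$ as $\eps\to0$.
\end{theorem}

\emph{Proof.} In the spirit of \cite{nearly}, we perturb a degenerate symmetric network.

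\emph{Step 1: a closed curve of EPs.} Let $\xi_j=\cos(\phi+2\pi j/3)$ and $\zeta_j(\phi)=x(\xi_j)$. Then $\sum_j\zeta_j=-\frac14\cos3\phi$ and $\hat Q(\zeta_j)-3\zeta_j=4\xi_j^3-3\xi_j=\cos3\phi$. Hence $\nabla U(\zeta)=0$ and $S(\zeta)\zeta'=0$. Moreover, $\zeta'\ne0$ and $\zeta(\phi+\pi)=-\zeta(\phi)$.

The matrix $S(\zeta)=4\,{\bf 1}{\bf 1}^\top+\diag(\hat Q'(\zeta_j)-3)$ could have rank one only if its diagonal term vanished. This would require $\xi_j^2=1/4$ for all $j$, whereas $\sum_j\xi_j^2=3/2$. So the rank is always two. At $\phi=0$ the diagonal term is nonnegative, and by continuity $S(\zeta)$ is positive semidefinite for all $\phi$.

\emph{Step 2: the slow motion.} Let the columns of $F(\phi)$ be a smooth orthonormal basis of $\zeta'(\phi)^\perp$. Put
$$
z=\zeta(\phi)+\eps F(\phi)\eta,\qquad p=\eps P,\qquad \tau=\eps t .
$$
On bounded sets of $(\phi,P,\eta)$ we have $w=\eps W+O(\eps^2)$, where $W=P-S(\zeta)F\eta$. System (\ref{window}) becomes
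\begin{align*}
\frac{d\phi}{d\tau}&=\frac{\zeta'^\top P}{|\zeta'|^2}+O(\eps),\qquad
\frac{dP}{d\tau}=-S(\zeta)\big(\zeta_j|W_j|\big)_j+O(\eps),\\
\eps\frac{d\eta}{d\tau}&=F^\top P-F^\top S(\zeta)F\eta+O(\eps).
\end{align*}
We use the usual singular perturbation argument of Tikhonov. Since $F^\top S(\zeta)F$ is positive definite, $\eta$ differs from $(F^\top S(\zeta)F)^{-1}F^\top P$ by $O(\eps+e^{-\lambda\tau/\eps})$ for some $\lambda>0$. At the latter value of $\eta$, the vector $W$ is the projection of $P$ on $\zeta'$. The right-hand sides are locally Lipschitz. By Gronwall's inequality, $(\phi,P)$ therefore tends to the solution of the reduced system, uniformly on bounded $\tau$-intervals and for bounded initial data. While $\zeta'^\top P>0$, the reduced system gives
\begin{equation}\label{reduced}
\frac{dP}{d\phi}=-S(\zeta)\big(\zeta_j|\zeta_j'|\big)_j .
\end{equation}

\emph{Step 3: a rotating solution of the reduced system.} Let $x_0=x(1)=11/12$ and
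$$
\alpha_j={\rm sgn}(\zeta_j')\int_{|\zeta_j|}^{x_0}s\,ds,\qquad
\beta_j={\rm sgn}(\zeta_j')\int_{|\zeta_j|}^{x_0}s\,\hat Q'(s)\,ds .
$$
These functions of $\phi$ are continuous, because $\zeta_j'$ vanishes only where $|\zeta_j|=x_0$. Their derivatives are $-\zeta_j|\zeta_j'|$ and $-\hat Q'(\zeta_j)\zeta_j|\zeta_j'|$. So $P^*=H\alpha+\beta$ solves (\ref{reduced}), and $P^*(\phi+\pi)=-P^*(\phi)$. From $H\zeta'=-D(\zeta)\zeta'$ we obtain, for every $\phi$,
$$
\zeta'^\top P^*=\sum_{j=1}^3|\zeta_j'|\int_{|\zeta_j|}^{x_0}s\,\big(\hat Q'(s)-\hat Q'(\zeta_j)\big)\,ds>0 .
$$

\emph{Step 4: a fixed point.} Start from $\phi=0$, with $P$ in a small closed ball $B_1$ about $P^*(0)$ and $\eta$ in a closed ball $B_2$ about $0$. The reduced solution is $P^*(\phi)+P-P^*(0)$. For small $\eps$, the true solution thus crosses $\phi=\pi$ transversally. Change the sign of $(z,w)$ at this crossing. The result is a point with $\phi=0$ and coordinates $(\hat P,\hat\eta)$, which depend continuously on $(P,\eta)$.

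By Step 2, $\hat P=2P^*(0)-P+o(1)$ uniformly as $\eps\to0$. Also $|\hat\eta|\le k+o(1)$, with $k$ independent of $B_2$. If $B_2$ is large and $\eps$ is small, the map $(P,\eta)\mapsto((P+\hat P)/2,\hat\eta)$ sends $B_1\times B_2$ into itself. By Brouwer's theorem there is a point with $(\hat P,\hat\eta)=(P,\eta)$. Since (\ref{window}) is invariant under $(z,w)\mapsto(-z,-w)$, the solution through this point is periodic. Its component $z$ goes around $\zeta$ at a distance $O(\eps)$. In particular $|z_j|<1$, so (\ref{eps}) holds. \qed

\section{Conclusion}
\label{sect:concl}

For balanced and dissipative RLCM circuits, the rank of the Hessian of the mixed potential decides whether convergence survives all small deviations of the form (\ref{eps}). With strictly passive memristors, one active resistor is always safe. With two, an arbitrarily weak window function can keep the memristor states moving forever over a range that does not shrink with the window. It remains open whether the rank condition alone yields a tolerance independent of the initial conditions, and which circuits tolerate deviations that affect only the state laws of the memristors.

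\section*{Appendix A}

We prove Lemma~\ref{lem:real}, starting from a discrete statement.

\emph{Step 1.} Let $u_0,\dots,u_q$ be real, let $\ell_m>0$ satisfy $|u_{m+1}-u_m|\le\ell_m$, and let $\beta\ge1$. Suppose that
\begin{equation}\label{disc}
\sum_{i\le m<j}\ell_m^2\le\beta(u_j-u_i)^2\quad\mbox{for all }i<j .
\end{equation}
We claim that
\begin{equation}\label{disc2}
\sum_{0\le m<q}\ell_m\le\beta\,\osc u\le5\beta^2|u_q-u_0| .
\end{equation}

By (\ref{disc}) the $u_i$ are distinct. Arrange them by size, and call a \emph{gap} the interval between two neighboring values. Between $u_m$ and $u_{m+1}$ there is a gap whose endpoints $u_i,u_j$ have $i\le m<j$. Assign $m$ to such a gap, whose width $g$ is then at most $\ell_m$. By (\ref{disc}), the indices assigned to one gap satisfy $\sum\ell_m\le\sum\ell_m^2/g\le\beta g$. Summing over the gaps gives the first inequality.

For the second, let $u_n=\max u$ and take a level $y$ with $\max(u_0,u_q)<y<u_n$. Let $i<n<j$ be the indices closest to $n$ with $u_i,u_j\le y$. Of the indices $i$ and $j-1$, let $m(y)$ be one with the larger $\ell_m$. Then $y$ lies between $u_{m(y)}$ and $u_{m(y)+1}$. Also $|u_j-u_i|\le\ell_{m(y)}$, so that
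$$
\sum_{i\le m<j}\ell_m^2\le\beta\,\ell_{m(y)}^2 .
$$
The range $i\le m<j$ grows as $y$ decreases. Choose one level for each value taken by $m(y)$, and list these values as $m_1,m_2,\dots$ by decreasing level. The sums $s_l=\ell_{m_1}^2+\dots+\ell_{m_l}^2$ then satisfy $s_l\le\beta\ell_{m_l}^2$. Hence
$$
\ell_{m_l}\le\sqrt\beta\,\frac{s_l-s_{l-1}}{\sqrt{s_l}}\le2\sqrt\beta\,\big(\sqrt{s_l}-\sqrt{s_{l-1}}\big).
$$
The steps $m_l$ cover all the levels. Summing and using (\ref{disc}), we get $\max u-\max(u_0,u_q)\le2\beta|u_q-u_0|$. The minimum is treated in the same way, so $\osc u\le(4\beta+1)|u_q-u_0|$. This proves (\ref{disc2}).

\emph{Step 2.} Write $\ell_{ij}=\sum_{i\le m<j}\ell_m$. Suppose that, in place of (\ref{disc}), we only know
\begin{equation}\label{disc3}
\sum_{i\le m<j}\ell_m^2\le k_1\big((u_j-u_i)^2+\eps\,\ell_{ij}^2\big)\quad\mbox{for all }i<j,
\end{equation}
with $k_1\ge1$. Put $\beta=2k_1$ and $k_2=5\beta^2$. We claim that (\ref{disc}) holds if $6k_2\sqrt{k_1\eps}\le1$.

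Argue by induction on $j-i$. By the induction hypothesis and (\ref{disc2}), $\ell_{i+1,j}\le k_2(|u_j-u_i|+\ell_i)$, which is also true for the empty sum when $j=i+1$. Bounding $\ell_i$ by (\ref{disc3}), we obtain
$$
\ell_{ij}\le k_2|u_j-u_i|+2k_2\ell_i\le3k_2\sqrt{k_1}\,\big(|u_j-u_i|+\sqrt\eps\,\ell_{ij}\big).
$$
Hence $\sqrt\eps\,\ell_{ij}\le|u_j-u_i|$, and (\ref{disc3}) gives (\ref{disc}) for the pair $i,j$.

\emph{Step 3.} We now choose sampling times at which the terms $\rho(s)^2$ and $\rho(t)^2$ in (\ref{real}) are negligible. Divide $[0,T]$ into consecutive blocks of duration $\tau=16k$, followed by a shorter remainder. Let $e_n$ be the $L^2$ norm of $\rho$ on block $n$, so that the integral of $\rho$ on that block is at most $\sqrt\tau e_n$. Call a block \emph{inner} if it has two neighboring blocks. Call an inner block \emph{low} if $e_{n-1},e_{n+1}\ge e_n/2$.

Consider a run of consecutive inner blocks, none of them low. If $e_{n+1}<e_n/2$ holds at one block of the run, it holds at all the later ones. At the earlier ones, $e_{n-1}<e_n/2$. So $\sum e_n\le4\max e_n$ over the run.

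Choose a maximal family of pairwise nonadjacent low blocks. Every other low block is adjacent to a chosen one. In each chosen block $n$, pick a time at which $\rho^2\le e_n^2/\tau$. Call these times $t_0<\dots<t_q$, and put
$$
u_m=u(t_m),\qquad \ell_m=\ell(t_m,t_{m+1}),\qquad \sigma_m^2=\int_{t_m}^{t_{m+1}}\rho^2 .
$$
The interval $[t_m,t_{m+1}]$ is covered by two chosen blocks, one or two blocks adjacent to them, and a run. The blocks strictly between the chosen ones have $e_n\le\sigma_m$. The chosen ones, being low, have $e_n\le2\sigma_m$. Therefore
$$
\ell_m\le10\sqrt\tau\,\sigma_m,\qquad \rho(t_m)^2,\ \rho(t_{m+1})^2\le\frac{\sigma_m^2}{4k} .
$$
Apply (\ref{real}) on $[t_i,t_j]$. Its two boundary terms contribute at most half of its left-hand side, and we obtain (\ref{disc3}) with $k_1=3200k^2$. By Steps 1 and 2, $\ell(t_0,t_q)\le2k_1\osc u$ whenever $\eps\le1/(36k_1k_2^2)$.

The rest of $[0,T]$, or all of it if no block is low, is covered by at most two runs, six blocks and the remainder. It contributes at most $15\tau\max\rho$ to $\ell(0,T)$. \qed

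\end{document}
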